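\documentclass[11pt,reqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\inte}{int}

\title{A Short Proof of Policy Improvement for Some\\ Singular Stochastic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the policy improvement theorem of Liang, Luo and Yu for the region iteration of singular control laws. Uniqueness in the reflection problem forces every controlled path into the open waiting region once the path is translated in the direction of the control. The classical It\^o formula and Fatou's lemma then suffice. No local time, moment estimate or separate verification theorem is used, and the growth conditions on the coefficients are dropped. The iteration involves derivatives that the original hypotheses do not provide. We state the regularity under which we read them, and two examples show that each half of the theorem can fail without it.
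\end{abstract}

\section{Introduction}

In a singular stochastic control problem, a feedback policy is a region: the controller waits while the state is inside it and pushes the state back when it tries to leave. Following \cite{LLYuan}, such a policy is called a singular control law. Policy iteration in this setting replaces one region by another, and the basic question is whether the replacement lowers the cost.

For regular controls, the standard answer is to expand the old value function along the new trajectory; see \cite{JM}, \cite{JZ} and \cite{ZTY}. For singular controls, iterations of the boundary were studied by \cite{KM} and, in problems arising from randomized stopping, by \cite{DFX24,DFX26}. \cite{LLY} introduced a general region iteration driven by two q-functions. Their Theorem 3.2 states that the iteration does not increase the cost and that a smooth fixed point is optimal. The same q-functions underlie the policy gradient method of \cite{LY}.

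The only proof of this theorem known to us is the original one. It invokes the It\^o--Tanaka--Meyer formula, removes a localization by means of moment estimates, and treats the fixed point through a separate verification theorem. It also uses, without proof, the equations satisfied by the value function of a given law.

We keep the standard expansion and dispense with these tools. First, we observe that a controlled path, translated by any positive amount in the direction of the control, lies in the \emph{open} waiting region. Second, we smooth the value function there and apply the classical It\^o formula. Neither the shape of the boundary nor the time spent on it has to be examined. Finally, the costs are non-negative, so Fatou's lemma replaces all moment estimates. Smoothing is a familiar device in verification arguments \citep[Section VIII.4]{FS}, and translating inwards before smoothing is familiar from Sobolev spaces \citep[Section 5.3.3]{Ev}. Our contribution is to notice that admissibility itself supplies the translation.

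The statement needs one qualification. The iteration in \cite{LLY} uses $J_t$ and $J_{xx}$ outside the waiting region, and $J_x,J_y$ at the terminal time. The function spaces listed there do not guarantee that these derivatives exist. We do not prove the theorem from that list alone, and Section \ref{sec:ex} shows that both halves are false if the exceptional points are simply ignored. For the improvement we assume first-order smooth fit and local Lipschitz continuity. If the volatility has zeros, we also assume that $J_{xx}$ is bounded near them; we do not know whether this last condition can be removed. For the fixed point we require only that the terminal derivative appearing in the iteration exists.

Section \ref{sec:setup} sets up the problem and proves the translation property. Section \ref{sec:main} proves the theorem, and Section \ref{sec:ex} gives the two examples.

\section{The Control Problem and Its Control Laws}\label{sec:setup}

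\subsection{Formulation and standing assumptions}

Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Put
\[
\Q:=\mathbb{R}\times[0,T]\times[0,\infty),\qquad \Q_0:=\Q\cap\{t<T\},\qquad \kappa:=(-1,0,1).
\]
A singular control started at $z=(x,t,y)\in\Q$ is an adapted, non-decreasing, c\`adl\`ag process $\xi$ on $[t,T]$ with $\xi_{t-}=y$. It drives $Z_r:=(X_r,r,\xi_r)$ through
\begin{equation}\label{state}
dX_r=\mu(Z_r)\,dr+\sigma(Z_r)\,dB_r-d\xi_r,\qquad Z_{t-}=z.
\end{equation}
Thus the control moves $Z$ in the direction $\kappa$. With $\xi^c$ the continuous part of $\xi$, write
\[
\int_t^r g(Z_s)\circ d\xi_s:=\int_t^r g(Z_s)\,d\xi^c_s+\sum_{s\in[t,r]}\int_0^{\Delta\xi_s}g(Z_{s-}+a\kappa)\,da .
\]
The cost to be minimized is $J(z;\xi):=\E[K_T+e^{-\beta(T-t)}F(Z_T)]$, where $\beta\ge0$ and
\[
K_r:=\int_t^r e^{-\beta(s-t)}H(Z_s)\,ds+\int_t^r e^{-\beta(s-t)}c(Z_s)\circ d\xi_s,\qquad K_{t-}:=0.
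\]
The control is admissible if \eqref{state} has a unique strong solution and $J(z;\xi)<\infty$.

\begin{assumption}\label{as1}
The functions $\mu,\sigma,H,c,F$ are continuous, and $\sigma,H,c,F\ge0$. For each $z\in\Q$ with time coordinate $T$, the function
\[
f_z(a):=F(z+a\kappa)+\int_0^a c(z+s\kappa)\,ds,\qquad a\ge0,
\]
is convex.
\end{assumption}

\cite{LLY} assume this together with growth bounds, which we do not need.

\begin{definition}\label{law}
A singular control law is a pair $\Xi=(W,W^c)$ with $W$ open in $\Q$. It is admissible if, for each $z\in\Q$, the Skorokhod problem formed by \eqref{state} and
\begin{equation}\label{sk}
Z_r\in\overline W\quad\text{for all } r\in[t,T],\qquad \int_{[t,T]}1_W(Z_r)\,d\xi_r=0
\end{equation}
has a unique strong solution, and its control $\xi$ is admissible. We then set $J(z;\Xi):=J(z;\xi)$.
\end{definition}

This is Definition 2.5 of \cite{LLY}. For a jump, the second condition in \eqref{sk} says that it \emph{ends} outside $W$. The phrase ``unique strong solution'' has its usual meaning \citep[cf.][Section IV.1]{IW}: on any stochastic basis, and from any deterministic or random starting point, the only solution is a fixed measurable function of that point and of the later Brownian increments. In particular, after a stopping time $\tau$ the process $Z$ is the solution started from $Z_\tau$.

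Finally, $\mathcal R^*$ denotes the set of $\varphi\in C(\Q)\cap C^{2,1,1}(\Q_0)$ such that $\E\int_t^T(\sigma\varphi_x)^2(Z_r)\,dr<\infty$ for every starting point and every admissible control.

\subsection{Preliminary results}

For a function $\varphi$ on $\Q$, define
\[
q_0[\varphi]:=c-\varphi_x+\varphi_y,\qquad
q_1[\varphi]:=H-\beta\varphi+\varphi_t+\mu\varphi_x+\tfrac12\sigma^2\varphi_{xx}.
\]
Multiplying $H,c,F$ and $J$ by $e^{-\beta t}$ removes the discount and multiplies $q_0[J]$ and $q_1[J]$ by the same positive factor. \emph{We therefore take $\beta=0$ from now on.}

Suppose that $\varphi,\varphi_x,\varphi_y$ are continuous on $\Q_0$. For $r<T$, define the remainder $A^\varphi_r$ by
\begin{equation}\label{ito}
\varphi(Z_r)+K_r=\varphi(z)+\int_t^r(\sigma\varphi_x)(Z_s)\,dB_s+\int_t^r q_0[\varphi](Z_s)\circ d\xi_s+A^\varphi_r .
\end{equation}
The jumps cancel, so $A^\varphi$ is continuous and $A^\varphi_t=0$. For $\varphi\in C^{2,1,1}$, the classical It\^o formula says that $A^\varphi_r=\int_t^r q_1[\varphi](Z_s)\,ds$. If $\varphi_n\to\varphi$ locally uniformly together with the first derivatives in $x$ and $y$, then every other term of \eqref{ito} converges uniformly on $[t,r]$ in probability. Along a subsequence, therefore, $A^{\varphi_n}\to A^\varphi$ uniformly on $[t,r]$ almost surely.

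The next lemma contains the translation property.

\begin{lemma}\label{shift}
Let $\Xi=(W,W^c)$ be admissible, let $u=J(\cdot;\Xi)$, and let $Z$ be generated by $\Xi$.
\begin{itemize}
\item[(a)] If $a\ge0$ and $z+a\kappa\notin W$, then $u(z)=u(z+a\kappa)+\int_0^a c(z+s\kappa)\,ds$.
\item[(b)] $W+a\kappa\subset W$ for all $a>0$. Hence no jump segment $[Z_{r-},Z_r]$ meets $W$.
\item[(c)] Almost surely, $Z_r+a\kappa\in W$ for all $r\in[t,T]$ and all $a>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $z+a\kappa\notin W$. The solution started at $z+a\kappa$ is outside $W$ at time $t$, whether or not it jumps then. So it also solves the problem started at $z$, with an initial jump longer by $a$. Uniqueness gives (a), and also
\begin{equation}\label{must}
z+a\kappa\notin W\text{ for some }a>0\quad\Longrightarrow\quad\text{the solution from $z$ jumps at once.}
\end{equation}

For (b), it is now enough to find a solution from $z\in W$ with no initial jump. If $t=T$, do nothing. If $t<T$, run the uncontrolled equation until it leaves a small closed ball in $W\cap\Q_0$ around $z$, and follow $\Xi$ afterwards. The first piece exists because an equation with bounded continuous coefficients has a weak solution \citep[Theorem IV.2.2]{IW}. The second claim in (b) follows since jumps end outside $W$.

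For (c), fix a rational $a>0$ and let $\tau$ be the first time $r$ with $Z_r+a\kappa\notin W$. On $\{\tau\le T\}$, right-continuity gives $Z_\tau+a\kappa\notin W$. But the path after $\tau$ is the solution from $Z_\tau$, and it has no initial jump. By \eqref{must}, $\mathbb P(\tau\le T)=0$. Part (b) extends this to all $a>0$.
\end{proof}

\section{Policy Improvement by Region Iteration}\label{sec:main}

Fix an admissible law $\Xi=(W,W^c)$ and write $u:=J(\cdot;\Xi)$. As in \cite{LLY}, we suppose throughout that
\begin{equation}\label{reg}
u\in C(\Q)\cap C^{2,1,1}(W\cap\Q_0),\qquad u_x\text{ is absolutely continuous in $x$ for }t<T.
\end{equation}
The q-functions of $\Xi$ are $q_0:=q_0[u]$ and $q_1:=q_1[u]$. We give them a meaning outside $W$ by the following conditions.

\begin{assumption}\label{as2}
On $\Q_0$:
\begin{itemize}
\item[(a)] $u$ is locally Lipschitz, and $u_x,u_y$ are continuous;
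\item[(b)] each zero of $\sigma$ has a neighbourhood on which $u_{xx}$ is essentially bounded.
\end{itemize}
\end{assumption}

Part (a) is our reading of the first-order smooth fit described in Remark 5 of \cite{LLY}. Part (b) is empty if $\sigma>0$. Both hold if $u\in\mathcal R^*$.

On $\Q_0$, the function $q_0$ is now continuous and $q_1$ exists almost everywhere. At $t=T$ we read $-u_x+u_y$ as the two-sided derivative of $u$ in the direction $\kappa$. Where a derivative does not exist, the q-function may be given any value.

\subsection{Policy evaluation}

The following equations are standard; compare Theorem 3.1 of \cite{LY}.

\begin{lemma}\label{eval}
We have $q_1=0$ on $W\cap\Q_0$, and $q_0=0$ on $W^c\cap\Q_0\cap\{y>0\}$. If $z$ has time coordinate $T$ and $D:=\inf\{a\ge0:z+a\kappa\in W\}$, then
\begin{equation}\label{term}
h_z(a):=u(z+a\kappa)+\int_0^a c(z+s\kappa)\,ds=f_z(a\vee D),\qquad a\ge0 .
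\end{equation}
In particular, $h_z$ is locally absolutely continuous, with $h_z'(a)=q_0(z+a\kappa)$ for almost every $a$.
\end{lemma}

\begin{proof}
Start $\Xi$ at $z\in W\cap\Q_0$. By the Markov property, $u(Z_r)+K_r=\E[K_T+F(Z_T)\mid\mathcal F_r]$ is a martingale. By Lemma \ref{shift}(b), the control is idle up to and including the exit time $\tau>t$ from a small closed ball in $W\cap\Q_0$ around $z$. It\^o's formula shows that $\int_t^{r\wedge\tau}q_1(Z_s)\,ds$ is a continuous martingale of finite variation. It therefore vanishes, and $q_1(z)=0$.

If $p\in W^c\cap\Q_0\cap\{y>0\}$, apply Lemma \ref{shift}(a) to $z=p-a\kappa$ and differentiate at $a=0$. This gives $q_0(p)=0$.

At time $T$, we have $D<\infty$ by Lemma \ref{shift}(c). Part (b) of that lemma gives $h_z=f_z$ on $(D,\infty)$, and part (a) shows that $h_z$ is constant on $[0,D)$. Continuity yields \eqref{term}.
\end{proof}

\subsection{Region iteration and the improvement theorem}

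The iteration of \cite{LLY} sends $\Xi$ to $\tilde\Xi=(\tilde W,\tilde W^c)$, where $\tilde W$ has the time slices
\[
\tilde W_t:=\inte\{q_1\le0,\ q_0\ge0\}\quad(t<T),\qquad \tilde W_T:=\{q_0>0\}.
\]
Each set, and the interior, is taken within the corresponding slice of $\Q$.

\begin{theorem}\label{main}
Let Assumption \ref{as1} hold, and let $\Xi$ be an admissible law whose value function $u$ satisfies \eqref{reg}.
\begin{itemize}
\item[(i)] If Assumption \ref{as2} holds and $\tilde\Xi$ is admissible, then $J(\cdot;\tilde\Xi)\le J(\cdot;\Xi)$ on $\Q$.
\item[(ii)] Suppose that $\tilde\Xi=\Xi$, that $u\in\mathcal R^*$, and that the derivative defining $q_0$ exists on $\{t=T,\ y>0\}$. Then $u(z)\le J(z;\xi)$ for every $z\in\Q$ and every admissible control $\xi$. Thus $\Xi$ is optimal and $u$ is the optimal value function.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $Z$ be generated by $\tilde\Xi$ from $z$, and put $N_r:=\int_t^r(\sigma u_x)(Z_s)\,dB_s$.

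\smallskip
\emph{Step 1: $A^u_r\le0$ for $r<T$.} Take a smooth probability density $\rho$ with compact support in $(0,1)^3$. For $0<\eps\le\delta$, put
\[
u^\delta(p):=u(p+\delta\kappa),\qquad u^{\delta,\eps}(p):=\int u(p+\delta\kappa+\eps\zeta)\rho(\zeta)\,d\zeta .
\]
We claim that for each compact $C\subset\Q_0$ there is a function $\eta_C$ with $\eta_C(0+)=0$ such that, for small $\delta$,
\begin{equation}\label{est}
q_1[u^{\delta,\eps}](p)\le\eta_C(\delta)\qquad\text{if }p\in C\text{ and }p+\delta\kappa+\eps[0,1]^3\subset\tilde W .
\end{equation}
On a compact neighbourhood of $C$, set $w:=u_{xx}$ near the zeros of $\sigma$ and $w:=-2(H+u_t+\mu u_x)/\sigma^2$ elsewhere. By Assumption \ref{as2}, $w$ is essentially bounded. Since $q_1\le0$ on $\tilde W$, almost everywhere there
\[
u_{xx}\le w\qquad\text{and}\qquad H+u_t+\mu u_x+\tfrac12\sigma^2w\le0 .
\]
Average the second inequality over the cube with weight $\rho$. Freezing $H,\mu,\sigma$ at $p$ causes a uniformly small error, because $u_x$ and $w$ are bounded. The averages of $u_t$ and $u_x$ are $u_t^{\delta,\eps}(p)$ and $u_x^{\delta,\eps}(p)$. The average of $w$ is at least $u^{\delta,\eps}_{xx}(p)$, because $u_x$ is absolutely continuous in $x$. This proves \eqref{est}.

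Now argue path by path, with $C$ a compact set containing the path on $[t,r]$. Let $I\subset[t,r]$ be a closed interval containing no jump of $\xi$ of size $\delta$ or more. The points
\[
Z_s+\delta\kappa\quad\text{and}\quad Z_{s-}+\delta\kappa=Z_s+(\delta-\Delta\xi_s)\kappa,\qquad s\in I,
\]
form a compact set, which lies in the open set $\tilde W$ by Lemma \ref{shift}(c). For small $\eps$, It\^o's formula and \eqref{est} therefore bound the increment of $A^{u^{\delta,\eps}}$ over $I$ from above by $\eta_C(\delta)|I|$. Letting $\eps\to0$ gives the same bound for $A^{u^\delta}$. This process is continuous and only finitely many jumps were excluded, so $A^{u^\delta}_r\le\eta_C(\delta)T$. Now let $\delta\to0$. Both limits are taken along the subsequences described after \eqref{ito}.

\smallskip
\emph{Step 2: before time $T$.} By Lemma \ref{eval}, the open set $\Q_0\cap\{q_0>0,\ y>0\}$ lies in $W$. Hence $q_1=0$ on it, and it lies in $\tilde W$. The integral $\circ\,d\xi$ does not charge $\{y=0\}$, and by \eqref{sk} and Lemma \ref{shift}(b) it does not charge $\tilde W$. Thus $\int_t^r q_0(Z_s)\circ d\xi_s\le0$, and \eqref{ito} with Step 1 gives
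\[
0\le u(Z_r)+K_r\le u(z)+N_r,\qquad r<T .
\]
The right side is a non-negative local martingale, so its mean is at most $u(z)$. Fatou's lemma yields
\begin{equation}\label{before}
\E\big[u(Z_{T-})+K_{T-}\big]\le u(z).
\end{equation}
This also holds, trivially, when $t=T$.

\smallskip
\emph{Step 3: at time $T$.} A terminal jump runs outside $\tilde W_T$, so $h'_{Z_{T-}}\le0$ almost everywhere on $[0,\Delta\xi_T]$. Hence $u(Z_T)+K_T\le u(Z_{T-})+K_{T-}$. By Lemma \ref{shift}(c), the ray beyond $Z_T$ lies in $\tilde W_T$, so $h'_{Z_T}>0$ almost everywhere. In \eqref{term} at the point $Z_T$, this forces $D=0$, so that $u(Z_T)=F(Z_T)$. With \eqref{before}, we obtain
\[
J(z;\tilde\Xi)=\E[u(Z_T)+K_T]\le u(z).
\]

\smallskip
(ii) Now $q_0$ and $q_1$ are continuous on $\Q_0$. There we have $q_0\ge0$ on $W=\tilde W$ and $q_0=0$ on $W^c\cap\{y>0\}$, so $q_0\ge0$ throughout $\Q_0$. The open set $\Q_0\cap\{q_1<0\}$ then lies in $\tilde W=W$, where $q_1=0$. It is therefore empty.

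Let $p$ have time coordinate $T$. By hypothesis, $h_p=f_p(\cdot\vee D)$ is differentiable on $(0,\infty)$. It increases beyond $D$, since $W=\tilde W$. If $D>0$, it is constant before $D$, so the right derivative of $f_p$ at $D$ is zero. In either case $D$ minimizes the convex function $f_p$, and $u(p)=\min f_p$.

For any admissible control, apply It\^o's formula \eqref{ito} to $u$, use $q_0,q_1\ge0$, and let $r\uparrow T$. With $N$ defined as above for this control,
\[
u(z)+N_T\le u(Z_{T-})+K_{T-}\le f_{Z_{T-}}(\Delta\xi_T)+K_{T-}=F(Z_T)+K_T .
\]
Since $u\in\mathcal R^*$, we have $\E N_T=0$, and the claim follows.
\end{proof}

\begin{remark}
Assumption \ref{as2} serves only to justify the expansion \eqref{ito} for $u$ with $A^u\le0$. This is the point at which the original proof invokes the It\^o--Tanaka--Meyer formula. Whenever that expansion is available by other means, Step 1 and Assumption \ref{as2} can both be omitted.
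\end{remark}

\begin{remark}
On an infinite horizon, Steps 1 and 2 give $\E K_r\le u(z)$ for every $r$. Part (i) then follows by monotone convergence, without a transversality condition. This covers the running cost $e^{ax}$ in Section 4.2 of \cite{LLY}, which does not have polynomial growth.
\end{remark}

\section{Two Examples on the Regularity Conditions}\label{sec:ex}

In both examples $T=1$, $\mu=\sigma=\beta=0$ and $W=\{x<0\}$. This law is admissible, with $X_r=x\wedge0$. Its value function does not depend on $y$ and equals
\[
u(x,t)=\int_0^{x^+}c(s,t)\,ds+\int_t^1H(x\wedge0,r)\,dr+F(x\wedge0).
\]
The data below satisfy Assumption \ref{as1}, and each $f_z$ is smallest at $0$. They are bounded by a multiple of $1+x^+\le1+|x+y|$, so they also satisfy the growth bounds of \cite{LLY}.

\subsection{Improvement needs regularity in time}

Let $\theta$ be the Cantor function and $G(x):=\int_0^{x^+}(s\wedge1)\,ds$. Take
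\[
c=\theta(t)\,(|x|\wedge1),\qquad F=G,\qquad H=(x+t-1)^+ .
\]
Then $f_z'(a)=(x-a)^-\wedge1$ is non-negative and non-decreasing, and $u=\theta(t)G(x)$. This function satisfies \eqref{reg} and belongs to $C^{1,0,1}(\Q)$, so it lies in all the spaces listed in the first part of the original theorem. In Assumption \ref{as2}, only the Lipschitz continuity in $t$ fails.

We have $q_0=\theta(t)(x^-\wedge1)$. Since $\theta'=0$ almost everywhere, $q_1=H$ almost everywhere. With this version of $q_1$, the new region is $\tilde W=\{x<1-t\}$. It is admissible, with $X_r=x\wedge(1-r)$. From $z=(1,0,0)$, however,
\[
J(z;\tilde\Xi)=\int_0^1\theta(r)(1-r)\,dr>0=J(z;\Xi).
\]

\subsection{Optimality needs the terminal derivative}

For $t<1$, write $s:=1-t$ and $v:=(x\wedge0)/s^2$. Take
\[
c=1,\qquad F=0,\qquad H=x^++2s\,\big(1+\tanh v-v\sech^2v\big).
\]
The bracket is non-negative and bounded, so $H$ extends continuously to $t=1$. Integration gives
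\[
u=x^++s^2(1+\tanh v)\quad(t<1),\qquad u(x,1)=x^+ ,
\]
and $u\in\mathcal R^*$. For $t<1$ we have $q_0=\tanh^2v$ and $q_1=x^+$. At $t=1$ we have $q_0=1_{\{x<0\}}$, except at $x=0$, where the derivative does not exist. If the points with $x=0$ are left out of $\tilde W_1$, then $\tilde W=W$. This fixed point is not optimal: from $(1,1,0)$ it pays $1$, while doing nothing costs $0$.

\end{document}
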